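\documentclass[12pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Sm}{S_{max}}
\newcommand{\Am}{A_{max}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\Qm}{Q^*_{mon}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\qeda}{\hfill$\blacksquare$}

\begin{document}

\title{On the dependence of the delay-power tradeoff\\ of Rayleigh fading links on the Doppler spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a link with IID packet arrivals, whose finitely many fade states are obtained by quantizing the gain of a stationary Rayleigh fading process.
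Let the average power exceed the minimum needed for stability by $V$.
For IID fading, the known orders of growth of the least average delay are $\log(1/V)$, $1/V$ and $1/\sqrt V$.
We find what replaces these three laws for correlated fading, under explicit conditions which say that the minimum power service rule makes use of the fading.
For every Doppler spectrum without atoms, the last two laws are replaced by a formula in the variance of the accumulated channel gain, with upper and lower bounds whose constants do not depend on the spectrum.
The orders $1/V$ and $1/\sqrt V$ are attainable if and only if the spectrum has a square integrable density.
For Clarke's spectrum they become $\log(1/V)/V$ and $\log(1/V)/\sqrt V$.
If the correlations decay polynomially and the transmitter observes the complex channel gain causally, the logarithmic law is replaced by a formula in the Szeg\H{o} function of the spectrum.
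This gives $\log(1/V)$ for Clarke's spectrum, and $\log^2(1/V)/\log\log(1/V)$ once any white component is added to it.
For both spectra, monotone queue length based policies need $\log^2(1/V)$, and so are not order optimal.
The second formula also holds for links with admission control.
\end{abstract}

\section{Introduction}

A transmitter with a queue can save power by waiting for good fade states.
Let $Q^*(V)$ be the least average queue length when the average power may exceed the minimum needed for stability by $V$.
By Little's law, $Q^*(V)$ is proportional to the least average delay.
Vineeth and Mukherji \cite{vm} studied its growth as $V\downarrow0$ for IID fading, in a model with integer batch sizes (I-model) and in a model with real batch sizes and strictly convex power (R-model).
In I-model, the position of the arrival rate decides whether $Q^*(V)$ is bounded (Case 1), of order $\log(1/V)$ (Case 2), or of order $1/V$ (Case 3).
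In R-model the order is $1/\sqrt V$, which is the square root law of Berry and Gallager \cite{berry}.

One conclusion of \cite{vm} is that a convenient approximation of the queue can predict the wrong order of growth.
We ask whether the same is true of the usual approximation of the channel by an IID or finite state Markov process.
Rayleigh fading is a stationary Gaussian process, described by its Doppler spectrum.
In the standard model, due to Clarke \cite{clarke}, the covariances of the power gain are not summable, which cannot happen for an ergodic finite state Markov chain.

We show that two functions of the spectrum determine the tradeoff.
The first is the number of slots over which the power gain must be averaged to reach a given accuracy.
It governs Case 3 and R-model, for every spectrum without atoms.
The second measures how unlikely it is that a long spell of good fade states arrives \emph{without warning}.
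It governs Case 2, if the correlations decay polynomially and the transmitter observes the complex gain causally.
Both results need the minimum power service rule to make use of the fading, in the sense of conditions F2, F3 and FR below.
They show that the $1/V$ law and the square root law are both unattainable for Clarke's model, and that in Case 2 the restriction to monotone policies can change the order of the delay.

\subsection{Related work}

The lower bound $\Omega(1/\sqrt V)$ is due to Berry and Gallager \cite{berry}.
Neely \cite{neely_mac} extended it to downlinks and attained it up to a logarithmic factor.
He also obtained logarithmic delay for piecewise linear power functions \cite{neely_mac,neely_energy} and for links with packet dropping \cite{neely_utility}.
The lower bounds for I-model, for monotone policies, are in \cite{vm}; lower bounds for ergodic processes appear in \cite[Section 5.6]{thesis}.
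Huang and Neely \cite{huang1,huang2} give upper bounds for finite state Markov dynamics.
Qu and Varma \cite{qu} recently attained the square root order, without a logarithm, for a controlled birth-death queue.
Their policy has a drift that increases towards both ends of an interval, and our policy for Theorem \ref{thm:var} uses the same idea.
To our knowledge, no earlier work gives the order of the optimal tradeoff for Clarke's model, or expresses it in terms of the Doppler spectrum.

Several neighbouring phenomena are known.
Markov models can misrepresent Rayleigh fading \cite{tan}, and the high SNR capacity of a Gaussian fading channel is sensitive to its predictability \cite{lapidoth}.
Uncontrolled queues with long range dependent input have Weibull type tails, which are found by identifying a dominant time scale \cite{norros,duffield}.
Tracking problems related to R-model and to Case 3 are studied in \cite{kl} (quadratic costs) and \cite{autran} (fractional Brownian motion with proportional costs).
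Exact lookahead can remove a logarithmic cost in queues \cite{ssx,bray}; in our Case 2 the only foresight is what can be inferred from the past.
Variances of sums of functions of Gaussian sequences are classical \cite{breuer}.
The use of Meyer's inequalities for their higher moments, which we follow in Lemma \ref{lem:moment}, is due to Nourdin and Nualart \cite{nn}.

\subsection{Overview of the paper}

Section \ref{sec:model} describes the model.
Section \ref{sec:prelim} introduces the cases, the two functions of the spectrum, and the bounds that the analysis uses.
The main results are in Section \ref{sec:analysis}, and admission control is treated in Section \ref{sec:adm}.
Table \ref{tab} in Section \ref{sec:concl} lists the resulting orders of growth.
Proofs are collected in the appendices.

\subsection{Notation and conventions}

We write $x^+=\max(x,0)$, $\I\{\cdot\}$ for an indicator, and $\|X\|_p=(\E|X|^p)^{1/p}$.
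For vectors and matrices, $\|\cdot\|$ is the Euclidean norm and the operator norm.
The letters $C$ and $\kappa$ denote positive constants which may change from line to line and never depend on $V$.
We write $x\asymp y$ if $\kappa y\le x\le Cy$ in the limit under consideration.

\section{System model}
\label{sec:model}

\subsection{The fading process}

The complex channel gain $(g[m],m\in\mathbb Z)$ is a stationary, circularly symmetric Gaussian process with mean zero and variance one.
Its autocorrelation is
\[
r(k)=\E\, g[m+k]\overline{g[m]}=\int_{-\pi}^{\pi}e^{ik\omega}\,d\mu(\omega).
\]
The probability measure $\mu$ is the Doppler spectrum.
We denote by $f$ the density of its absolutely continuous part with respect to $d\omega/2\pi$.

The fade state is $H[m]=\phi(|g[m]|^2)$.
Here $\phi$ is non-decreasing, with a finite range $\mathcal H\subset(0,\infty)$, and every state has positive probability.
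The largest state is $h_{max}$.
Every distribution on $\mathcal H$ arises from some $\phi$, and the flat spectrum gives the IID fading of \cite{vm}.

\subsection{The queue}

The arrivals $A[m]\in[0,\Am]$ are IID and independent of $g$, with mean $\lambda\in(0,\Sm)$ and $\Prb\{A[1]=0\}>0$.
The queue starts with $Q[0]=0$ and evolves as
\[
Q[m]=Q[m-1]-S[m]+A[m],\qquad 0\le S[m]\le\min(Q[m-1],\Sm).
\]
Serving $s$ packets in state $h$ takes power $P(h,s)=p(s)/h^2$, where $p$ is convex and strictly increasing and $p(0)=0$.
In I-model, $A[m]$, $S[m]$ and $\Sm$ are integers.
In R-model they are real, and $p$ has a continuous positive second derivative on $[0,\Sm]$.

\subsection{The tradeoff problem}

Let $U[m]$ be IID uniform variables on $[0,1]$, independent of everything else.
For convenience $A[m]$ and $U[m]$ are defined for all $m\in\mathbb Z$.
A \emph{policy} chooses $S[m]$ as a function of $(g[k],U[k],A[k-1];\,k\le m)$, and may depend on all the statistics of the model.
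A policy is \emph{monotone} if $S[m]=s(Q[m-1],H[m],U[m])$ for a function $s$ that is non-decreasing in its first argument.
The performance of a policy is measured by
\[
\Qb=\limsup_{M\to\infty}\frac1M\sum_{m=1}^M\E Q[m],\qquad
\Pb=\limsup_{M\to\infty}\frac1M\sum_{m=1}^M\E P(H[m],S[m]).
\]
Let $c(\lambda)$ be the minimum of $\E P(H,S)$ over all conditional distributions of a batch size $S$ given $H$ with $\E S=\lambda$.
We use the same symbol for both models.
We study
\[
Q^*(V)=\inf\{\Qb:\ \Pb\le c(\lambda)+V\},
\]
where the infimum is over all policies.
The infimum over monotone policies is denoted by $\Qm(V)$.

\subsection{Examples of spectra}

\emph{Clarke's spectrum}, with Doppler frequency $0<\omega_D<\pi$, has the density $f_C(\omega)=2(\omega_D^2-\omega^2)^{-1/2}\I\{|\omega|<\omega_D\}$.
Its autocorrelation is the Bessel function $r(k)=J_0(\omega_Dk)$.
\emph{Clarke's spectrum with a white component} has the density $(1-\nu)f_C+\nu$, with $0<\nu<1$.
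The \emph{fractional spectrum} with exponent $0<a<1$ has a density proportional to $|1-e^{i\omega}|^{-a}$, and $r(k)\asymp k^{a-1}$ \cite{hosking}.

\section{Asymptotic analysis - Preliminaries}
\label{sec:prelim}

The lemmas of this section are proved in Appendix \ref{app:prelim}.

\subsection{Cases for I-model and R-model}

The function $c$ is convex.
Let $\theta>0$ be a subgradient of $c$ at $\lambda$, chosen strictly between the one-sided slopes if these differ.
Define
\[
D(h,s)=P(h,s)-\theta s-\min_{s'}\,[P(h,s')-\theta s'],\qquad D[m]=D(H[m],S[m]).
\]
Let $s^-(h)$ and $s^+(h)$ be the smallest and largest zeros of $D(h,\cdot)$.
They minimize $p(s)-\theta h^2s$, so they are non-decreasing in $h$.
Put $s_l=\E s^-(H)$ and $s_u=\E s^+(H)$.
From the definition of $c$,
\begin{equation}
\E\min_s\,[P(H,s)-\theta s]=\min_x\,[c(x)-\theta x]=c(\lambda)-\theta\lambda,
\label{eq:dual}
\end{equation}
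and the minimizing $x$ form the interval $[s_l,s_u]$.

For I-model, $c$ is piecewise linear, and the three cases of \cite{vm} are:
\begin{enumerate}
\item $0=s_l<\lambda<s_u$ ($\lambda$ lies inside the first linear piece),
\item $0<s_l<\lambda<s_u$ ($\lambda$ lies inside a later piece), and
\item $s_l=\lambda=s_u$ ($\lambda$ is a breakpoint).
\end{enumerate}
In Case 3 and in R-model, $s^-=s^+$.
We then write $s^*$ for this function, and $\E s^*(H)=\lambda$.

The following conditions say that the minimum power rule makes use of the fading.
\begin{description}
\item[F2:] (Case 2) $s^-(h_{max})>\lambda$.
\item[F3:] (Case 3) $s^*$ is not constant.
\item[FR:] (R-model) $|\mathcal H|\ge2$, and $0<s^*(h_0)<\Sm$ for some $h_0\in\mathcal H$.
\end{description}
F3 holds at every non-integer breakpoint.
If $|\mathcal H|\ge2$, then FR holds for all but finitely many $\lambda$.
FR implies that $s^*$ is not constant, since $p'(s^*(h))=\theta h^2$ at an interior minimum.

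Consider the example of \cite{vm}, where $p(s)=1.28(10^{s/4}-1)$, $\Sm=2$, $\mathcal H=\{0.1,1\}$ and $\Prb\{H=1\}=0.4$.
The breakpoints are $0.4$, $0.8$ and $1.4$, with $(s^*(0.1),s^*(1))=(0,1)$, $(0,2)$ and $(1,2)$.
So F3 holds at every breakpoint, and F2 holds throughout Case 2.

In both models $D$ is bounded.
In I-model there are finitely many pairs $(h,s)$, so
\begin{equation}
\kappa\,\mathrm{dist}(s,[s^-(h),s^+(h)])\le D(h,s)\le C\,\mathrm{dist}(s,[s^-(h),s^+(h)]).
\label{eq:DI}
\end{equation}
In R-model, Taylor's theorem gives
\begin{equation}
D(h,s)\ge\kappa(s-s^*(h))^2,\qquad\text{and under FR,}\quad D(h_0,s)\le C(s-s^*(h_0))^2.
\label{eq:DR}
\end{equation}

\begin{lemma}
\label{lem:excess}
If $\Qb<\infty$, then $\E Q[M]=o(M)$ and $\Pb-c(\lambda)=\limsup_{M}\frac1M\sum_{m=1}^M\E D[m]$.
\end{lemma}

\subsection{Two functions of the Doppler spectrum}

The first function is defined from the variance of the accumulated power gain:
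\[
\sigma^2(n)=\mathrm{var}\Big(\sum_{m=1}^n|g[m]|^2\Big)=\sum_{j,k=1}^n|r(j-k)|^2,\qquad
N(\epsilon)=\min\{n\ge1:\sigma(n)\le\epsilon n\}.
\]
If $\mu$ has no atoms, then $\sigma(n)/n\to0$ by Wiener's lemma, so $N(\epsilon)$ is finite.
The terms of the double sum are non-negative, so $\sigma^2$ is superadditive.
Hence
\begin{equation}
\sqrt n\le\sigma(n)\le\sigma(n')\sqrt{2n/n'}\quad(n\le n'),\qquad N(\epsilon)\ge\epsilon^{-2}.
\label{eq:sigma}
\end{equation}

The second function is defined from local geometric means of $f$.
Let $\Pi_n(x)=(1-e^{-2/n})/|1-e^{-1/n+ix}|^2$ be the Poisson kernel of width $1/n$, and set
\[
G(n)=\max_\omega\ \exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\Pi_n(\omega-x)\log f(x)\,dx\Big),\qquad
\Lambda(n)=\inf_{k\ge n}\frac{k}{1+G(k)}.
\]
Here $n$ and $k$ are positive integers, and $G\equiv0$ if $\log f$ is not integrable.
The function $\Lambda$ is non-decreasing and $\Lambda(n)\le n$.
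We put $\Lambda^{-1}(y)=\min\{n:\Lambda(n)\ge y\}$.

We recall the Wold decomposition and the Szeg\H{o}-Kolmogorov formula \cite[Chapter XII]{doob}.
Let $\mathcal G_t$ be the $\sigma$-field generated by $(g[k],k\le t)$.
There is a square summable sequence $(b_k,k\ge0)$ such that, for all $t$ and $n$,
\begin{equation}
(g[t+1],\dots,g[t+n])^{\top}=\hat g+\B_nw,\qquad \B_n=\big(b_{j-k}\I\{j\ge k\}\big)_{j,k=1}^n.
\label{eq:wold}
\end{equation}
The vector $\hat g$ is $\mathcal G_t$-measurable.
The innovation $w$ is a standard circular Gaussian vector independent of $\mathcal G_t$.
The Szeg\H{o} function $b(z)=\sum_kb_kz^k$ vanishes identically if $\log f$ is not integrable, and otherwise it is the outer function with $|b(e^{-i\omega})|^2=f(\omega)$.
In both situations
\begin{equation}
G(n)=\max\{|b(z)|^2:|z|=e^{-1/n}\}.
\label{eq:szego}
\end{equation}

\begin{lemma}
\label{lem:toeplitz}
Let $\beta(n)=1+\|\B_n\|^2$.
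Then $\kappa\Lambda(n)\le\inf_{k\ge n}k/\beta(k)\le C\Lambda(n)$ for all $n$, with absolute constants.
\end{lemma}

For Cases 1 and 2 we assume that the correlations decay polynomially.
\begin{description}
\item[PD:] $|r(k)|\le C|k|^{-\eta}$ for $k\ne0$, for some $0<\eta<1$.
\end{description}
All our examples satisfy PD.
Let $\R_n$ be the covariance matrix of $n$ consecutive gains.
By \eqref{eq:wold}, $\R_n\succeq\B_n\B_n^*$.
So under PD,
\begin{equation}
\|\B_n\|^2\le\|\R_n\|\le\sum_{|k|<n}|r(k)|\le Cn^{1-\eta}.
\label{eq:PD}
\end{equation}
In particular $\Lambda(n)\ge\kappa n^\eta$, and $\Lambda^{-1}$ is finite.

\subsection{Bounds on partial sums and on the excess power}

The queue length is not a Markov chain here, so the balance equations used in \cite{vm} are not available.
The next three lemmas take their place.

\begin{lemma}
\label{lem:moment}
Let $X[m]=F(|g[m]|^2)$, with $\E X[1]=0$ and $\|X[1]\|_8<\infty$.
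Let $\chi=\mathrm{cov}(X[1],|g[1]|^2)$.
Then, with an absolute constant $C$,
\[
|\chi|\,\sigma(n)\le\Big\|\sum_{m=1}^nX[m]\Big\|_2\le\Big\|\sum_{m=1}^nX[m]\Big\|_8\le C\,\|X[1]\|_8\,\sigma(n).
\]
\end{lemma}

\begin{lemma}
\label{lem:max}
Let $(\xi[m])$ be stationary, with $\|\sum_{m=1}^n\xi[m]\|_8\le C_0\sigma(n)$ for all $n$.
Then for all $x>0$ and $n\ge1$, with an absolute constant $C$,
\[
\Prb\Big\{\sum_{m=1}^k\xi[m]\ge x+\frac{kx}{n}\ \text{ for some }k\ge1\Big\}\le C\Big(\frac{C_0\sigma(n)}{x}\Big)^8.
\]
\end{lemma}

For a window of $T$ slots following slot $t$, define
\[
W_t=\sum_{m=t+1}^{t+T}\big(s^-(H[m])-A[m]\big)-Q[t].
\]
If $W_t>0$, there are too few packets to follow the minimum power rule throughout the window.

\begin{lemma}
\label{lem:tilt}
Consider a policy with $\Qb\le n$ and $\Pb\le c(\lambda)+V$, and fix $T$, $\delta>0$ and $\mathcal E\ge0$.
Suppose that for every $t$ with $\E Q[t]\le2n$ there is a probability measure $\Prb_t\ll\Prb$, with expectation $\E_t$, such that
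\[
\E(d\Prb_t/d\Prb)^2\le e^{\mathcal E}\qquad\text{and}\qquad\E_tW_t\ge\delta T.
\]
Then $V\ge\kappa\delta^2e^{-\mathcal E}$, where $\kappa$ depends only on the function $D$.
\end{lemma}

\section{Asymptotic analysis}
\label{sec:analysis}

We begin with an informal explanation.
In Case 3 and in R-model, the rule $s^*$ leaves the queue without drift.
An excess power $V$ pays for a drift of size $\epsilon=V$ in Case 3, and $\epsilon=\sqrt V$ in R-model.
Over $n$ slots the fading moves the queue by about $\sigma(n)$, while the drift moves it by $\epsilon n$.
The two balance at $n=N(\epsilon)$, which suggests a queue length of $\epsilon N(\epsilon)$.

In Case 2, a drift of either sign is free, and power is wasted only when the queue runs empty.
A stock of $n$ packets is used up by a spell of good fade states of length proportional to $n$.
A spell that can be foreseen does no harm, because the transmitter can build up the stock beforehand.
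So the relevant spells are those produced by the innovations.
We will see that they occur with probability about $\exp(-\Lambda(n))$, up to a constant factor in the exponent.
This suggests $\Lambda(Q^*(V))\asymp\log(1/V)$.

\subsection{Asymptotic bounds for Case 3 and for R-model}

\begin{theorem}
\label{thm:var}
Suppose $\mu$ has no atoms.
Let $\epsilon=V$ for I-model in Case 3 with F3, and $\epsilon=\sqrt V$ for R-model with FR.
There are positive constants $K$ and $V_0$, which do not depend on $\mu$, such that for $0<V\le V_0$,
\[
\frac1K\,\epsilon\,N(K\epsilon)\ \le\ Q^*(V)\ \le\ \Qm(V)\ \le\ K\epsilon\,N(\epsilon/K).
\]
The lower bound also holds for transmitters that know all future arrivals and gains.
\end{theorem}
The proof is given in Appendix \ref{app:var}.

\begin{corollary}
\label{cor:var}
In the setting of Theorem \ref{thm:var}, $Q^*(V)\asymp1/\epsilon$ if $\sum_k|r(k)|^2<\infty$, that is, if $\mu$ has a square integrable density.
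Otherwise $\epsilon\,Q^*(V)\to\infty$ as $V\downarrow0$.
\end{corollary}
\begin{proof}
The ratio $\sigma^2(n)/n$ increases to $\sum_k|r(k)|^2$.
If the limit is finite, then $N(\epsilon)\asymp\epsilon^{-2}$.
If it is infinite, then $\epsilon^2N(\epsilon)\ge\sigma^2(N(\epsilon))/N(\epsilon)\to\infty$.
\end{proof}

Since the constants do not depend on $\mu$, the theorem also gives the dependence on the coherence time.
For example, if $r(k)=e^{-|k|/\tau}$, then $\sigma^2(n)\asymp n\min(n,\tau)$, so $Q^*(V)\asymp\tau/\epsilon$ uniformly in $\tau\ge1$.

\begin{remark}
The lower bound is not caused by quantization.
Consider R-model with $H=|g|$, $p(s)=e^s-1$ and $\Sm=\infty$.
Then $s^*(h)=(\log\theta h^2)^+$ is the water-filling rule, and $\|s^*(H)\|_8<\infty$.
With $u=s-s^*(h)$, we have $D(h,s)\ge\theta(e^u-1-u)\ge\theta(e^{-|u|}-1+|u|)$.
By Jensen's inequality, the time average of $\E|S[m]-s^*(H[m])|$ is at most $C\sqrt V$ for small $V$.
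The proof of the lower bound uses no other property of $D$, so it applies to this channel too.
\end{remark}

\subsection{Asymptotic bounds for Cases 1 and 2}

\begin{theorem}
\label{thm:szego}
Consider I-model, and assume PD.
In Case 1, $Q^*(0)<\infty$.
In Case 2 with F2, there are positive constants $K$ and $V_0$, which may depend on $\mu$, such that for $0<V\le V_0$,
\[
\frac1K\,\Lambda^{-1}\Big(\frac1K\log\frac1V\Big)\ \le\ Q^*(V)\ \le\ K\,\Lambda^{-1}\Big(K\log\frac1V\Big).
\]
The upper bound is attained by comparing the queue length with a threshold computed from finitely many recent gains, whose number may depend on $V$.
\end{theorem}
The proof is given in Appendix \ref{app:szego}.

\begin{corollary}
In Case 2 with F2 and PD, $Q^*(V)=\mathcal O(\log(1/V))$ if and only if $f$ is essentially bounded or $\log f$ is not integrable.
\end{corollary}
\begin{proof}
By the theorem, the logarithmic order holds if and only if $\Lambda(n)\ge\kappa n$ for large $n$, that is, if and only if $G$ is bounded.
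By \eqref{eq:szego}, this means that $b$ is bounded in the unit disc.
So either $b\equiv0$, or its boundary values, which satisfy $|b|^2=f$, are bounded.
\end{proof}

A monotone policy does not predict the channel, and this has a price.

\begin{theorem}
\label{thm:mon}
Consider I-model in Case 2 with F2.
Let $0<a<1$.
Suppose that $|r(k)|\le C|k|^{a-1}$ for $k\neq0$, and that $f(\omega)\ge\kappa(\omega_0-\omega)^{-a}$ on an interval with right endpoint $\omega_0$.
Then $\Qm(V)\asymp(\log(1/V))^{1/(1-a)}$.
\end{theorem}
The proof is given in Appendix \ref{app:mon}.

\begin{remark}
Conditions F2 and F3 cannot be dropped.
Suppose $s^*$ is constant in Case 3.
Then the corrections in Appendix \ref{app:var} can be applied in every fade state, and all the sums there have IID terms.
The proof with $\sigma(n)=\sqrt n$ gives $Q^*(V)\asymp1/V$ for every spectrum.
Suppose next that $s^-(h_{max})<\lambda$ in Case 2.
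Then $F^-$ in Appendix \ref{app:szego} can be taken constant, and the lower bound obtained there by stopping the arrivals applies for every $n$.
This gives $Q^*(V)\asymp\log(1/V)$ under PD.
\end{remark}

\subsection{Clarke's spectrum}

\begin{proposition}
\label{prop:clarke}
For Clarke's spectrum, with or without a white component:
\begin{enumerate}
\item in R-model with FR, $Q^*(V)\asymp\log(1/V)/\sqrt V$;
\item in Case 3 with F3, $Q^*(V)\asymp\log(1/V)/V$;
\item in Case 2 with F2, $\Qm(V)\asymp\log^2(1/V)$, whereas
\[
Q^*(V)\asymp
\begin{cases}
\log(1/V)&\text{without a white component,}\\[1mm]
\dfrac{\log^2(1/V)}{\log\log(1/V)}&\text{with a white component.}
\end{cases}
\]
\end{enumerate}
\end{proposition}
The proof is given in Appendix \ref{app:clarke}.

Clarke's process is band limited, so its exact past determines its future.
Only the arrivals can then surprise the transmitter, which is why the order $\log(1/V)$ survives.
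A white component of any size removes almost all of this benefit.
The factor $\log\log(1/V)$ that remains is due to the spectrum being singular on only one side of each band edge.
For the fractional spectrum with $a=1/2$, whose singularity has the same strength but is two-sided, $Q^*(V)\asymp\log^2(1/V)$.

\section{Extension: Models with admission control}
\label{sec:adm}

Now let $R[m]$ packets be offered in slot $m$, where $(R[m])$ has the distribution assumed so far for the arrivals.
After seeing $R[m]$, the transmitter admits $A[m]\le R[m]$ packets.
For a fixed $0<\rho<1$, it must achieve the throughput $\liminf_M\frac1M\sum_{m\le M}\E A[m]\ge\rho\lambda$.
Let $Q^*(V,\rho)$ be the infimum of $\Qb$ under this constraint and $\Pb\le c(\rho\lambda)+V$.
For IID fading, logarithmic bounds for this problem are in \cite{neely_utility,vm}.
We define $\theta$, $D$ and $s^\pm$ at the rate $\rho\lambda$.

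\begin{proposition}
\label{prop:adm}
Assume PD and $s^-(h_{max})>\lambda$.
Then, for both I-model and R-model, $Q^*(V,\rho)$ satisfies the two bounds stated for Case 2 in Theorem \ref{thm:szego}.
\end{proposition}
The proof is given in Appendix \ref{app:adm}.

\section{Summary and conclusions}
\label{sec:concl}

Table \ref{tab} lists the orders of growth for our examples.
The first row contains IID fading and recovers the known laws.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Doppler spectrum}&\textbf{Case 2 (F2)}&\textbf{Case 3 (F3)}&\textbf{R-model (FR)}\\\hline
Bounded density, with PD&$\mathcal L$&$1/V$&$1/\sqrt V$\\\hline
Clarke&$\mathcal L$ \ (monotone: $\mathcal L^2$)&$\mathcal L/V$&$\mathcal L/\sqrt V$\\\hline
Clarke with a white component&$\mathcal L^2/\log\mathcal L$ \ (monotone: $\mathcal L^2$)&$\mathcal L/V$&$\mathcal L/\sqrt V$\\\hline
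Fractional, $a<1/2$&$\mathcal L^{1/(1-a)}$&$1/V$&$1/\sqrt V$\\\hline
Fractional, $a=1/2$&$\mathcal L^{2}$&$\mathcal L/V$&$\mathcal L/\sqrt V$\\\hline
Fractional, $a>1/2$&$\mathcal L^{1/(1-a)}$&$V^{-a/(1-a)}$&$V^{-a/(2-2a)}$\\\hline
\end{tabular}
\caption{The order of $Q^*(V)$ as $V\downarrow0$, with $\mathcal L=\log(1/V)$.}
\label{tab}
\end{table}

Channel memory acts on the tradeoff in two different ways.
In Case 3 and in R-model it acts through typical fluctuations, and the same bounds hold for monotone policies and for transmitters that know the future.
In Case 2 it acts through rare and unforeseen spells of good fading, and prediction can improve the order of the delay.

We have not determined the leading constants.
We have also not treated the borderline $s^-(h_{max})=\lambda$ in Case 2, or the rates at which FR fails.
The upper bound in Theorem \ref{thm:szego} uses exact observations of $g$.
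The best order in Case 2 for a transmitter that remembers only quantized fade states remains open; it lies between those of $Q^*(V)$ and $\Qm(V)$.

\appendices

\section{Proofs for Section \ref{sec:prelim}}
\label{app:prelim}

\subsection{Proof of Lemma \ref{lem:excess}}

Let $x=\E Q[M]$, so that $x\le\Am M$.
Since $\E Q[M-k]\ge x-k\Am$, we have $\sum_{m\le M}\E Q[m]\ge x^2/(2\Am)$.
The left side is $\mathcal O(M)$, so $x=\mathcal O(\sqrt M)$.
By \eqref{eq:dual},
\begin{equation}
\E P(H[m],S[m])=c(\lambda)+\E D[m]+\theta(\E S[m]-\lambda).
\label{eq:slot}
\end{equation}
The claim follows because $\sum_{m\le M}(\E S[m]-\lambda)=-\E Q[M]$.\qeda

\subsection{Proof of Lemma \ref{lem:toeplitz}}

Write $\tilde\Lambda=\inf_{k\ge n}k/\beta(k)$, and fix $k\ge n$.
Let $\Delta=\mathrm{diag}(e^{-j/k},1\le j\le k)$.
Then $\Delta\B_k\Delta^{-1}$ is a Toeplitz matrix with symbol $b(e^{-1/k}e^{i\omega})$, so by \eqref{eq:szego} its norm is at most $\sqrt{G(k)}$.
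Hence $\|\B_k\|^2\le e^2G(k)$, and $\tilde\Lambda\ge e^{-2}\Lambda(n)$.

For the converse we may assume $\tilde\Lambda>0$.
Let $|z|=e^{-1/k}$ and $v=(z^j,j\ge0)$.
For the infinite lower triangular matrix $\B=(b_{j-l})$, we have $\B^{\top}v=b(z)v$.
Let $v^{(i)}$ be the restriction of $v$ to $ik\le j<(i+1)k$.
Then $\|v^{(i)}\|\le e^{-i}\|v\|$ and $\|\B^{\top}v^{(i)}\|\le\|\B_{(i+1)k}\|\,\|v^{(i)}\|$.
Therefore
\[
|b(z)|\le\sum_{i\ge0}e^{-i}\|\B_{(i+1)k}\|\le\sum_{i\ge0}e^{-i}\sqrt{(i+1)k/\tilde\Lambda}\le C\sqrt{k/\tilde\Lambda}.
\]
Also $1\le k/\tilde\Lambda$.
So $1+G(k)\le Ck/\tilde\Lambda$ for every $k\ge n$, which gives $\tilde\Lambda\le C\Lambda(n)$.\qeda

\subsection{Proof of Lemma \ref{lem:moment}}

We have $\E\big[|g[k]|^2\,\big|\,g[j]\big]=1+|r(j-k)|^2(|g[j]|^2-1)$.
So the covariance of $\sum_{m\le n}X[m]$ and $\sum_{m\le n}|g[m]|^2$ is $\chi\sigma^2(n)$.
The Cauchy-Schwarz inequality gives the lower bound.

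For the upper bound, let $L=\Delta-x\cdot\nabla$ be the Ornstein-Uhlenbeck operator on $\mathbb R^d$ with the standard Gaussian measure.
In this proof, $|\cdot|$ applied to a matrix is the Hilbert-Schmidt norm.
We use two facts, whose constants do not depend on $d$.
\begin{itemize}
\item Meyer's inequalities \cite[Theorem 1.5.1]{nualart}: $\kappa\|\nabla^2Y\|_8\le\|LY\|_8\le C(\|\nabla^2Y\|_8+\|Y\|_8)$ for $Y$ in the $L^8$ domain of $L$.
\item The Poincar\'e inequality $\|Y-\E Y\|_8\le C\|\nabla Y\|_8$, for real or vector valued $Y$ \cite{pisier}.
\end{itemize}
If $Y$ is even and has mean zero, then $\E\nabla Y=0$.
Two applications of the second fact give $\|Y\|_8\le C\|\nabla^2Y\|_8$, and so
\begin{equation}
\|LY\|_8\le C\|\nabla^2Y\|_8.
\label{eq:meyer}
\end{equation}

Identify $\sqrt2\,g[m]$ with a vector in $\mathbb R^2$ and write it as $E_mx$, where $x$ is standard Gaussian in $\mathbb R^{2n}$.
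Then $E_mE_m^{\top}$ is the identity, and $E_jE_k^{\top}$ is $|r(j-k)|$ times a rotation.
The operator $L$ has a bounded inverse on functions in $L^8$ with mean zero.
So there is an even function $u$ on $\mathbb R^2$, with mean zero, such that $Lu(y)=F(\|y\|^2/2)$.
By Meyer's inequalities, $\|\nabla^2u\|_8\le C\|X[1]\|_8$.

Let $Y(x)=\sum_{m\le n}u(E_mx)$.
It is even and has mean zero.
Since each $E_m$ has orthonormal rows, $LY=\sum_{m\le n}X[m]$.
With $J_m=(\nabla^2u)(E_mx)$ we have $\nabla^2Y=\sum_mE_m^{\top}J_mE_m$, and hence
\[
|\nabla^2Y|^2=\sum_{j,k}\mathrm{tr}\big(J_j\,E_jE_k^{\top}\,J_k\,E_kE_j^{\top}\big)\le\sum_{j,k}|r(j-k)|^2\,|J_j|\,|J_k|.
\]
Taking $L^4$ norms gives $\|\nabla^2Y\|_8^2\le\sigma^2(n)\|\nabla^2u\|_8^2$.
Now apply \eqref{eq:meyer}.\qeda

\subsection{Proof of Lemma \ref{lem:max}}

Let $M_1=\max_{k\le n}|\sum_{m\le k}\xi[m]|$.
Each set $\{1,\dots,k\}$ with $k\le n$ is a union of dyadic blocks of distinct lengths $2^i\le n$, and $\{1,\dots,n\}$ contains at most $n/2^i$ dyadic blocks of length $2^i$.
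By \eqref{eq:sigma},
\[
\|M_1\|_8\le\sum_{2^i\le n}(n/2^i)^{1/8}C_0\sigma(2^i)\le\sqrt2\,C_0\sigma(n)\sum_{2^i\le n}(2^i/n)^{3/8}\le CC_0\sigma(n).
\]
Let $M_l$ be the same maximum for the $l$-th block of $n$ slots.
If the event in the lemma occurs at $k$, then $M_1+\dots+M_l\ge lx$ for $l=\lceil k/n\rceil$.
By convexity, $(M_1^8+\dots+M_l^8)/l\ge x^8$.
The sequence $(M_l^8)$ is stationary and non-negative.
By the maximal ergodic inequality, the probability that one of its running averages reaches $x^8$ is at most $\E M_1^8/x^8$.\qeda

\subsection{Proof of Lemma \ref{lem:tilt}}

Since $Q[t+T]\ge0$, we have $\sum_{m=t+1}^{t+T}(s^-(H[m])-S[m])\ge W_t$.
By \eqref{eq:DI} and \eqref{eq:DR}, $D(h,s)\ge\kappa((s^-(h)-s)^+)^2$ in both models.
Hence $\sum_{m=t+1}^{t+T}D[m]\ge\kappa(W_t^+)^2/T$.

If $\E Q[t]\le2n$, the Cauchy-Schwarz inequality gives $(\delta T)^2\le(\E_tW_t^+)^2\le e^{\mathcal E}\,\E(W_t^+)^2$.
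So for these $t$,
\[
\sum_{m=t+1}^{t+T}\E D[m]\ge\kappa\delta^2Te^{-\mathcal E}.
\]
These $t$ have lower density at least $1/2$, because $\Qb\le n$.
We average over $t$ and apply Lemma \ref{lem:excess}.\qeda

\section{Proofs for Sections \ref{sec:analysis} and \ref{sec:adm}}

\subsection{Proof of Theorem \ref{thm:var}}
\label{app:var}

No constant in this proof depends on $\mu$.
Let $Z[m]=A[m]-s^*(H[m])$, which has mean zero.
A sum of $n$ independent, centred, uniformly bounded variables has $L^8$ norm at most $C\sqrt n\le C\sigma(n)$.
Together with Lemma \ref{lem:moment}, this gives $\|\sum_{m\le n}Z[m]\|_8\le C\sigma(n)$.

\emph{Lower bound.}
The variable $s^*(H)$ is a non-decreasing, non-constant function of $|g|^2$, so their covariance is positive.
By Lemma \ref{lem:moment} and the independence of the arrivals, $\|\sum_{m\le n}Z[m]\|_2\ge\kappa\sigma(n)$.
H\"older's inequality $\|X\|_2^3\le\|X\|_1\|X\|_4^2$ now gives $\E|\sum_{m\le n}Z[m]|\ge\kappa_1\sigma(n)$.

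Consider any policy, causal or not, with $\Qb<\infty$ and $\Pb\le c(\lambda)+V$.
By Lemma \ref{lem:excess} and \eqref{eq:DI} or \eqref{eq:DR}, the upper time average of $\E|S[m]-s^*(H[m])|$ is at most $C_1\epsilon$.
For every $t$,
\[
\sum_{m=t+1}^{t+n}Z[m]=Q[t+n]-Q[t]+\sum_{m=t+1}^{t+n}\big(S[m]-s^*(H[m])\big).
\]
Taking expected absolute values and averaging over $t$, we obtain
\[
\kappa_1\sigma(n)\le2\Qb+C_1\epsilon n\qquad\text{for all }n.
\]
Let $K\ge2C_1/\kappa_1$, $K\epsilon<1$, and $n=N(K\epsilon)-1\ge1$.
Then $\sigma(n)>K\epsilon n$, so $2\Qb\ge C_1\epsilon n\ge C_1\epsilon N(K\epsilon)/2$.

\emph{The policy.}
Let $\alpha=1$ for I-model and $\alpha=2$ for R-model.
From here on $\epsilon$ is a small free parameter.
It suffices to find a monotone policy with $\Pb-c(\lambda)\le C\epsilon^\alpha$ and $\Qb\le C\epsilon N(\epsilon)$.

We first define small corrections to the rule $s^*$.
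For I-model, choose states $h^-$ and $h^+$ with $s^*(h^-)\ge1$ and $s^*(h^+)\le\Sm-1$, and let $d_*=1$.
For R-model, let $h^\pm=h_0$ and $d_*=\min(1,s^*(h_0),\Sm-s^*(h_0))$.
For $0<d\le d_*$, put
\[
u_d^\pm[m]=\I\{H[m]=h^\pm\}\times
\begin{cases}\I\{U[m]\le d\}&\text{for I-model},\\ d&\text{for R-model}.\end{cases}
\]
This is non-decreasing in $d$ and has mean $\pi^\pm d$, where $\pi^\pm=\Prb\{H=h^\pm\}$.
Its centred partial sums have $L^8$ norm at most $C\sigma(n)$.
Indeed, Lemma \ref{lem:moment} applies to $d\,\I\{H[m]=h^\pm\}$, and the remaining terms are bounded, centred and independent given $g$.

Let $N=N(\epsilon)$ and $\bar q=\epsilon N$.
Then $\bar q\ge\sigma(N)$ and $\bar q\ge1/\epsilon$.
Put
\[
y_j=2^{-j}\bar q,\qquad d_j=8^j\epsilon,\qquad J=\max\{j:d_j\le d_*\}.
\]
We have $\epsilon^{1/3}\le2^{-J}\le C\epsilon^{1/3}$.
So $y_J\ge\epsilon^{-2/3}$, and we take $\epsilon$ so small that $y_J\ge4\max(1,\Sm,\Am)$.
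For $x\le\bar q$, let $d(x)=\max\{d_j:0\le j\le J,\ x\le y_j\}$.
With $q=Q[m-1]$, the policy serves
\[
S[m]=\begin{cases}
\min\big(q,\ s^*(H[m])-u^-_{d(q)}[m]\big)&\text{if }q\le\bar q,\\
s^*(H[m])+u^+_{d(2\bar q-q)}[m]&\text{if }\bar q<q\le2\bar q,\\
\Sm&\text{if }q>2\bar q.
\end{cases}
\]
It is feasible and monotone.

\emph{Average queue length.}
By considering the last slot that started with at most $2\bar q$ packets, we get
\[
Q[m]\le2\bar q+\Am+\sup_{k\ge0}\sum_{i=m-k+1}^m(A[i]-\Sm).
\]
The supremum has a finite mean since $\lambda<\Sm$.
So $\Qb\le2\bar q+C\le C\epsilon N$.

\emph{Average power.}
Let $X[m]=\min(Q[m],2\bar q-Q[m])$.
We claim that
\begin{equation}
\limsup_{m\to\infty}\Prb\{X[m]\le y_{j+1}\}\le C2^{-8j},\qquad0\le j\le J.
\label{eq:levels}
\end{equation}
Suppose $Q[m]\le y_j/2$.
Whenever $Q[i-1]\le y_j$, we have $Q[i]-Q[i-1]\ge Z[i]+u^-_{d_j}[i]$.
If the queue has never exceeded $y_j$ before time $m$, then $\sum_{i=1}^m(Z[i]+u^-_{d_j}[i])\le y_j$.
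This sum has mean $m\pi^-d_j$ and standard deviation at most $C\sigma(m)=o(m)$, so the probability of this event tends to zero.

Otherwise, let $\tau<m$ be the last time with $Q[\tau]>y_j$.
Then $Q[\tau+1]>3y_j/4$.
Put $k=m-\tau-1\ge1$ and $\xi[i]=-Z[i]-u^-_{d_j}[i]+\pi^-d_j$.
We obtain
\[
\sum_{i=m-k+1}^m\xi[i]\ge\frac{y_j}4+k\pi^-d_j.
\]
Apply Lemma \ref{lem:max} to the time reversal of $\xi$, with $x=\pi^-y_j/4$ and $n=\lceil y_j/d_j\rceil=\lceil16^{-j}N\rceil$.
These satisfy $x\le y_j/4$ and $x/n\le\pi^-d_j$.
Since $y_j/d_j\ge1$, we have $n\le\min(N,2\cdot16^{-j}N)$.
So \eqref{eq:sigma} gives $\sigma(n)\le2\cdot4^{-j}\bar q=2\cdot2^{-j}y_j$.
The probability is therefore at most $C2^{-8j}$.

The event $Q[m]\ge2\bar q-y_j/2$ is symmetric.
We use the last time at which the queue was at most $2\bar q-y_j$, and the bound $Q[i]-Q[i-1]\le Z[i]-u^+_{d_j}[i]$, valid whenever $Q[i-1]>2\bar q-y_j$.
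This proves \eqref{eq:levels}.

If $y_{j+1}<X[m-1]\le y_j$ with $0\le j\le J$, then $S[m]=s^*(H[m])\pm u^\pm_{d_j}[m]$.
By \eqref{eq:DI} or \eqref{eq:DR}, the conditional mean of $D[m]$ given $Q[m-1]$ and $H[m]$ is then at most $Cd_j^\alpha$.
If $X[m-1]\le y_{J+1}$, we use $D[m]\le C$.
Lemma \ref{lem:excess} and \eqref{eq:levels} give
\[
\Pb-c(\lambda)\le C\sum_{j=0}^J(8^j\epsilon)^\alpha2^{-8j}+C2^{-8J}\le C\epsilon^\alpha+C\epsilon^{8/3}\le C\epsilon^\alpha,
\]
because $8^\alpha\le64<2^8$.\qeda

\subsection{Proof of Theorem \ref{thm:szego}}
\label{app:szego}

\emph{Lower bound.}
We show that for every integer $n\ge1$, every policy with $\Qb\le n$ and $\Pb\le c(\lambda)+V$ satisfies
\begin{equation}
V\ge\kappa\exp(-Cn/\beta(n)).
\label{eq:lb}
\end{equation}
Optimizing over $n\ge\lceil\Qb\rceil$ and using Lemma \ref{lem:toeplitz} then gives $\log(1/V)\le C+C\Lambda(\lceil\Qb\rceil)$.
Since $\Lambda^{-1}(y)\ge y$, this implies the stated bound for small $V$.

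By F2 we can fix $\delta>0$ with $s^-(h_{max})\ge\lambda+4\delta$ and $s_l\ge2\delta$.
The function $\phi$ equals $h_{max}$ on a half line.
So there is an $\ell>0$ such that $\E s^-(\phi(|g[1]+z|^2))\ge\lambda+3\delta$ whenever $|z|\ge\ell$.
Suppose that under $\Prb_t$ the arrivals keep their distribution, and each $g[t+j]$ is distributed as $g[1]+z_j$.
If $|z_j|<\ell$ for at most $\zeta T$ of the indices $1\le j\le T$, then
\begin{equation}
\E_tW_t\ge(3\delta-\zeta\Sm)T-\E_tQ[t].
\label{eq:shift}
\end{equation}
Take $\zeta=\delta/\Sm$ and $T=k_0n$, with a fixed integer $k_0\ge\max(2/\delta,6/\zeta)$.
Let $t$ satisfy $\E Q[t]\le2n$, so that $\E Q[t]\le\delta T$.

Suppose first that $\|\B_n\|<1$.
Let $\Prb_t$ be $\Prb$ conditioned on $A[t+1]=\dots=A[t+T]=0$.
Then $\E_tW_t\ge s_lT-2n\ge\delta T$, and $\E(d\Prb_t/d\Prb)^2=\Prb\{A[1]=0\}^{-T}$.
As $\beta(n)\le2$, Lemma \ref{lem:tilt} gives \eqref{eq:lb}.

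Now suppose that $\|\B_n\|\ge1$.
We construct a small shift of the innovations whose effect is large in most of the window.
Let $e\in\mathbb C^n$ be a unit vector with $\|\B_ne\|=\|\B_n\|$, extended by zeros to $\mathbb Z$.
The convolution $y=b*e$ satisfies $\sum_{j=1}^n|y_j|^2=\|\B_n\|^2$, but it may be concentrated on a few slots.
We spread it by adding translates with random coefficients.
Let $\psi_0,\dots,\psi_{T-1}$ be IID standard circular Gaussian variables, let $L^2=6\ell^2/\zeta$, and define for $1\le j\le T$
\[
v_j=\frac{L}{\|\B_n\|}\sum_{i=0}^{T-1}\psi_ie_{j-i},\qquad
z_j=(\B_Tv)_j=\frac{L}{\|\B_n\|}\sum_{i=0}^{T-1}\psi_iy_{j-i}.
\]
The mean of $\|v\|^2$ is at most $L^2T/\|\B_n\|^2$.
For $n\le j\le T$, the variable $z_j$ is circular Gaussian with variance at least $L^2$, so $|z_j|<\ell$ with probability at most $\ell^2/L^2$.
The mean number of indices with $|z_j|<\ell$ is thus at most $n+T\ell^2/L^2\le\zeta T/3$.
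By Markov's inequality, there is a realization with at most $\zeta T$ such indices and with $\|v\|^2\le3L^2T/\|\B_n\|^2$.
Fix this realization.

Apply \eqref{eq:wold} to the window of length $T$, and let $\Prb_t$ shift the mean of $w$ to $v$.
Then
\[
\E(d\Prb_t/d\Prb)^2=\exp(2\|v\|^2)\le\exp(Cn/\beta(n)).
\]
Under $\Prb_t$, the gain $g[t+j]$ is shifted by $z_j$.
The distribution of $Q[t]$ is unchanged, since causality makes $Q[t]$ independent of $w$.
So \eqref{eq:shift} gives $\E_tW_t\ge\delta T$, and Lemma \ref{lem:tilt} gives \eqref{eq:lb}.

\emph{Upper bound: choice of the threshold.}
The functions $s^\pm(\phi(|z|^2))$ are step functions of $|z|$, and $s_l<\lambda<s_u$.
So there are a new $\delta>0$ and Lipschitz functions $F^\pm:\mathbb C\to[0,\Sm]$ such that
\[
F^-(g[m])\ge s^-(H[m]),\quad \E F^-(g[m])\le\lambda-4\delta,\qquad
F^+(g[m])\le s^+(H[m]),\quad \E F^+(g[m])\ge\lambda+4\delta.
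\]
We use Gaussian concentration \cite[Theorem 5.6]{blm}: an $L$-Lipschitz function of a standard real Gaussian vector exceeds its mean by $x$ with probability at most $\exp(-x^2/2L^2)$.
Let $(X_1,\dots,X_n)$ be a circular Gaussian vector with covariance $\Sigma$, shifted by any constant vector.
Then $\sum_kF^\pm(X_k)$ is a $C\sqrt{n\|\Sigma\|}$-Lipschitz function of a standard Gaussian vector.
Hence
\begin{equation}
\Prb\Big\{\Big|\sum_{k=1}^n\big(F^\pm(X_k)-\E F^\pm(X_k)\big)\Big|>\delta n\Big\}\le2\exp(-\kappa n/\|\Sigma\|).
\label{eq:conc}
\end{equation}

The largest possible drain of the queue after slot $m$, under the rule $s^-$, is
\[
M[m]=\sup_{n\ge0}\sum_{k=1}^n\big(s^-(H[m+k])-A[m+k]\big).
\]
Let $\Gamma_n=\sum_{k=1}^nF^-(g[m+k])$ and $\hat\Gamma_n=\E[\Gamma_n|\mathcal G_m]$.
Define
\[
M_1=\sup_{n\ge0}\,[\Gamma_n-(\lambda-2\delta)n],\quad
M_2=\sup_{n\ge0}\,[\Gamma_n-\hat\Gamma_n-\delta n],\quad
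M_3=\sup_{n\ge0}\sum_{k=1}^n(\lambda-\delta-A[m+k]).
\]
For every $n$ we have $\hat\Gamma_n-(\lambda-2\delta)n\le\E[M_1|\mathcal G_m]$.
Therefore
\begin{equation}
M[m]\le\E[M_1|\mathcal G_m]+M_2+M_3.
\label{eq:split}
\end{equation}
In each of the three suprema, the $n$-th term is at most $\Sm n$.
By \eqref{eq:conc} with $\Sigma=\R_n$, and \eqref{eq:PD},
\[
\E M_1^2\le\sum_nCn^2\exp(-\kappa n^\eta)<\infty.
\]
For $M_2$ we apply \eqref{eq:conc} conditionally on $\mathcal G_m$, where $\Sigma=\B_n\B_n^*$.
For $M_3$ we apply Hoeffding's inequality.
For every integer $x\ge1$ we obtain
\[
\E(M_2+M_3-2\Sm x)^+\le\sum_{n>x}Cn\exp(-\kappa n/\beta(n))\le C\exp(-\kappa\Lambda(x)).
\]
In the last step we bounded half of the exponent by Lemma \ref{lem:toeplitz}, and the other half by $n/\beta(n)\ge\kappa n^\eta$.

Let $Y[m]=\E[M_1\,|\,g[m-k_1],\dots,g[m]]$, where $M_1$ is defined from slot $m$ as above.
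The process $Y$ is stationary and non-negative, and $\E Y[m]^2\le\E M_1^2$ for every $k_1$.
By martingale convergence, $Y[m]\to\E[M_1|\mathcal G_m]$ in $L^1$ as $k_1\to\infty$.
By \eqref{eq:split}, we can therefore choose $k_1$, depending on $x$, so that
\begin{equation}
\E\big(M[m]-Y[m]-2\Sm x\big)^+\le C\exp(-\kappa\Lambda(x)).
\label{eq:stock}
\end{equation}
Set $L[m]=Y[m]+2\Sm x+\Sm+\Am$.
Call slot $m$ \emph{high} if $Q[m-1]\ge L[m]$, and \emph{low} otherwise.
The policy serves $s^+(H[m])$ in a high slot, and $\min(Q[m-1],s^-(H[m]))$ in a low slot.

\emph{Upper bound: average power.}
In a high slot, $D[m]=0$.
In a low slot, $D[m]\le C\Delta[m]$, where $\Delta[m]=(s^-(H[m])-Q[m-1])^+$ is the shortfall.
Consider a run of low slots that follows a high slot $\tau$.
If slot $\tau+n$ of the run has a positive shortfall, then $Q[\tau+n]=A[\tau+n]$.
Since $Q[\tau]\ge L[\tau]-\Sm$,
\[
\sum_{k=1}^n\Delta[\tau+k]=A[\tau+n]-Q[\tau]+\sum_{k=1}^n\big(s^-(H[\tau+k])-A[\tau+k]\big)\le M[\tau]-Y[\tau]-2\Sm x.
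\]
So the total shortfall of the run is at most $(M[\tau]-Y[\tau]-2\Sm x)^+$.
In the same way, the initial run of low slots contributes at most $\Am+M[0]$, which has a finite mean.
We sum these bounds over all $\tau$, high or not, and use \eqref{eq:stock}.
The average shortfall per slot, and hence the time average of $\E D[m]$, is at most $C\exp(-\kappa\Lambda(x))$.

\emph{Upper bound: average queue length.}
Slot 1 is low.
Let $m-k$ be the last low slot up to $m$.
Then $Q[m-k]\le L[m-k]+\Am$, and all later slots up to $m$ are high.
Hence
\begin{equation}
Q[m]\le Cx+\sup_{k\ge0}\big(Y[m-k]-\delta k\big)+\sup_{k\ge0}\sum_{i=m-k+1}^m\big(A[i]-F^+(g[i])+\delta\big).
\label{eq:queue}
\end{equation}
The mean of the first supremum is at most $\sum_k\E(Y[0]-\delta k)^+\le\E Y[0]+\E Y[0]^2/\delta\le C$.
By \eqref{eq:conc}, \eqref{eq:PD} and Hoeffding's inequality, the mean of the second is at most $\sum_kCk\exp(-\kappa k^\eta)\le C$.
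So $\Qb\le Cx$.
By Lemma \ref{lem:excess}, the choice $x=\Lambda^{-1}(K\log(1/V))$, with $K$ large, proves the upper bound.

\emph{Case 1.}
Here $s^-\equiv0$, so the policy $S[m]=\min(Q[m-1],s^+(H[m]))$ has $D[m]=0$ in every slot.
Its queue length is at most $\Am$ plus the last supremum in \eqref{eq:queue}, whose mean is finite.
Hence $Q^*(0)<\infty$.\qeda

\subsection{Proof of Theorem \ref{thm:mon}}
\label{app:mon}

\emph{Upper bound.}
PD holds with $\eta=1-a$.
Use the policy of Appendix \ref{app:szego} with $Y\equiv0$; this policy is monotone.
We have $M[m]\le M_1+M_3$.
By \eqref{eq:conc} with $\|\R_n\|\le Cn^a$,
\[
\E(M[m]-2\Sm x)^+\le\sum_{n>x}Cn\exp(-\kappa n^{1-a})\le C\exp(-\kappa x^{1-a}).
\]
With this in place of \eqref{eq:stock}, the same argument gives $\Qb\le Cx$ and $\Pb-c(\lambda)\le C\exp(-\kappa x^{1-a})$.

\emph{Lower bound.}
Consider a monotone policy with $\Qb\le n$ and $\Pb\le c(\lambda)+V$.
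Let $\delta$ and $\ell$ be as in \eqref{eq:shift}, and let $T=k_0n$ with a fixed integer $k_0\ge4/\delta$.
Let $\zeta_0>0$ be a small constant, to be fixed below.
Choose a function $\Phi(y)=\frac1{2\pi}\int e^{iyu}\hat\Phi(u)\,du$, with $\hat\Phi$ smooth and supported in some interval $[-u_0,u_0]$, such that
\[
\int_{\mathbb R}\big|\Phi(y)-2\ell\,\I\{0<y\le1\}\big|\,dy\le\zeta_0.
\]
This is possible because such functions are dense in $L^1(\mathbb R)$.
For $t$ with $\E Q[t]\le2n$, put
\[
z_j=\Phi(j/T)\,e^{ij\omega_T}\quad(j\in\mathbb Z),\qquad \omega_T=\omega_0-2u_0/T,\qquad g'[t+j]=g[t+j]+z_j.
\]
Let $\Prb_t$ be the distribution of the system driven by $g'$.
The Riemann sums of the integral above converge.
So for large $T$, we have $\sum_{j\le0}|z_j|\le2\zeta_0T$, and $|z_j|<\ell$ for at most $2\zeta_0T/\ell$ of the indices $1\le j\le T$.

We first bound the likelihood ratio.
We have $z_j=\frac1{2\pi}\int e^{ij\omega}\,T\hat\Phi(T(\omega-\omega_T))\,d\omega$.
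The integrand is supported in $[\omega_0-3u_0/T,\omega_0-u_0/T]$, where $f\ge\kappa T^a$ for large $T$.
Let $\psi(\omega)=T\hat\Phi(T(\omega-\omega_T))/f(\omega)$ on this interval.
Set $\psi=0$ elsewhere, and also on a Lebesgue null set that carries the singular part of $\mu$.
Then
\[
z_j=\int e^{ij\omega}\psi\,d\mu,\qquad\int|\psi|^2d\mu\le C\,T^2\cdot T^{-1}\cdot T^{-a}=CT^{1-a}.
\]
By the spectral representation, there is a variable $\Xi$ in the closed linear span of $g$ with $\E\,g[t+j]\overline\Xi=z_j$ for all $j$, and $\E|\Xi|^2=\int|\psi|^2d\mu$.
By the Cameron-Martin formula, $d\Prb_t/d\Prb=\exp(2\,\mathrm{Re}\,\Xi-\E|\Xi|^2)$.
Its second moment is $\exp(2\E|\Xi|^2)\le\exp(CT^{1-a})$.

This shift changes the past as well, so we must bound $\E_tQ[t]$.
Run the policy on $g$ and on $g'$ with the same $A$ and $U$, and mark the second system by primes.
Let $\Theta[m]=\max(\Sm,|Q'[m]-Q[m]|)$.
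If $H'[m]=H[m]$, monotonicity implies that the longer queue serves at least as much as the shorter one, and at most $\Sm$ more.
So $\Theta$ does not increase in such a slot.
In any other slot it increases by at most $\Sm$.
Since $|g|$ has a bounded density and $\phi$ has finitely many jumps, $\Prb\{H'[t+j]\ne H[t+j]\}\le C|z_j|$.
Therefore
\[
\E_tQ[t]=\E Q'[t]\le2n+\Sm+C\zeta_0T,
\]
where $C$ does not depend on $\zeta_0$.

By \eqref{eq:shift}, $\E_tW_t\ge(3\delta-C\zeta_0)T-2n-\Sm$.
Fix $\zeta_0$ so that $C\zeta_0\le\delta$.
Then $\E_tW_t\ge\delta T$ for all $n\ge n_0$, where $n_0$ does not depend on the policy.
Lemma \ref{lem:tilt} gives $V\ge\kappa\exp(-Cn^{1-a})$ with $n=\max(n_0,\lceil\Qb\rceil)$.
For small $V$ this forces $\Qb\ge\kappa(\log(1/V))^{1/(1-a)}$.\qeda

\subsection{Proof of Proposition \ref{prop:clarke} and of the entries of Table \ref{tab}}
\label{app:clarke}

From $J_0(x)=\sqrt{2/(\pi x)}\cos(x-\pi/4)+\mathcal O(x^{-3/2})$ we get
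\[
J_0(\omega_Dk)^2=\frac{1+\sin(2\omega_Dk)}{\pi\omega_Dk}+\mathcal O(k^{-2}).
\]
The partial sums of $\sin(2\omega_Dk)/k$ are bounded.
A white component only multiplies $r(k)$, $k\ne0$, by $1-\nu$.
So for both spectra $\sum_{k\le n}|r(k)|^2\asymp\log n$, which gives $\sigma^2(n)\asymp n\log n$ and $N(\epsilon)\asymp\epsilon^{-2}\log(1/\epsilon)$.
Theorem \ref{thm:var} gives 1) and 2).

Theorem \ref{thm:mon} applies to both spectra, with $a=1/2$ and $\omega_0=\omega_D$.
Without a white component, $f$ vanishes on an interval.
So $G\equiv0$ and $\Lambda(n)=n$, and Theorem \ref{thm:szego} gives $Q^*(V)\asymp\log(1/V)$.

With a white component, $\log f$ is bounded away from the two points $\pm\omega_D$.
Near either point it equals $l(x)+\mathcal O(1)$, where $x$ is the signed distance into the band and $l(x)=\frac12\log(1/x)\,\I\{x>0\}$.
For $|x|\le\pi$, the kernel $\Pi_n(x)/2\pi$ differs by $\mathcal O(1/n)$ from the Poisson kernel of the upper half plane at height $1/n$.
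Let $v$ be the Poisson integral of $l$ in the half plane.
For a small fixed $x_0>0$, it follows that
\[
\log G(n)=\max_{|x|\le x_0}v(x+i/n)+\mathcal O(1).
\]
At the point $\varrho e^{i\vartheta}$, $0<\vartheta<\pi$, scaling the variable of integration by $\varrho$ gives
\[
v(\varrho e^{i\vartheta})=\frac1{2\pi}\int_0^\infty\frac{\sin\vartheta\,\log(1/(\varrho u))}{u^2-2u\cos\vartheta+1}\,du=\frac12\Big(1-\frac\vartheta\pi\Big)\log\frac1\varrho.
\]
The term with $\log u$ vanishes by the symmetry $u\mapsto1/u$.
At height $1/n$ we have $1/\varrho=n\sin\vartheta\le n\vartheta$.
Write $\vartheta=y/\log n$.
Since $\vartheta\log\vartheta$ is bounded on $(0,\pi)$,
\[
2v\le\Big(1-\frac\vartheta\pi\Big)(\log n+\log\vartheta)=\log n-\log\log n+\Big(\log y-\frac y\pi\Big)+\mathcal O(1).
\]
The term $\log y-y/\pi$ is bounded above.
At $y=1$ we have $\varrho\to0$, and the inequality is an equality up to $\mathcal O(1)$.
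Hence $G(n)\asymp\sqrt{n/\log n}$, $\Lambda(n)\asymp\sqrt{n\log n}$, and $\Lambda^{-1}(y)\asymp y^2/\log y$.
Theorem \ref{thm:szego} completes the proof of 3).

For a spectrum with a bounded density, $\sigma^2(n)\asymp n$ and $G$ is bounded.
For the fractional spectrum, $b(z)$ is a multiple of $(1-z)^{-a/2}$, so $G(n)\asymp n^a$ and $\Lambda(n)\asymp n^{1-a}$.
Also, $\sigma^2(n)$ has order $n$, $n\log n$ or $n^{2a}$ for $a<1/2$, $a=1/2$ or $a>1/2$, respectively.
Theorems \ref{thm:var} and \ref{thm:szego} give the remaining rows of the table.\qeda

\subsection{Proof of Proposition \ref{prop:adm}}
\label{app:adm}

\emph{Lower bound.}
Identity \eqref{eq:slot} holds with $\rho\lambda$ in place of $\lambda$.
If $\Qb<\infty$, then $\E Q[M]=o(M)$ as before, so the lower time average of $\E S[m]$ is at least $\rho\lambda$.
Hence the upper time average of $\E D[m]$ is at most $V$.
Define $W_t$ with $R[m]$ in place of $A[m]$.
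Since $A[m]\le R[m]$, the proof of Lemma \ref{lem:tilt} remains valid, for both models.
The proof of \eqref{eq:lb} uses only that lemma, causality, and the inequalities $s^-(h_{max})>\lambda$ and $s_l>0$.
The last of these follows from the one before it.
So \eqref{eq:lb} holds.

\emph{Upper bound.}
Take a randomized rule that depends only on the current fade state, has mean $\rho\lambda$, and uses average power $c(\rho\lambda)$.
Let $\tilde s[m]$ equal $\Sm$ with probability $v$, independently in each slot, and follow this rule otherwise.
Then
\[
\E\tilde s[m]=\rho\lambda+v(\Sm-\rho\lambda),\qquad\E P(H[m],\tilde s[m])\le c(\rho\lambda)+C_2v.
\]
Take $v=V/C_2$.
The policy serves $\min(Q[m-1],\tilde s[m])$ in every slot, so it meets the power constraint.
It admits no packets in a high slot, and all offered packets in a low slot.

To define the threshold, let $\bar s_v(h)=\E[\tilde s[m]\,|\,H[m]=h]$, which is non-decreasing in $v$.
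For small fixed $v_0$ and $\delta$, choose Lipschitz functions with
\[
F^-(g[m])\ge\bar s_{v_0}(H[m]),\quad\E F^-(g[m])\le\lambda-4\delta,\qquad F^+(g[m])\le\bar s_0(H[m]),\quad\E F^+(g[m])\ge4\delta.
\]
For $v\le v_0$ we repeat the upper bound of Appendix \ref{app:szego}, with $\tilde s-R$ in place of $s^--A$, and $-\tilde s$ in place of $A-s^+$.
The only new terms are $\tilde s[m]-\bar s_v(H[m])$, which are bounded, centred and independent given $g$.
We add them to the summands of $M_3$, and subtract them from the summands of the last supremum in \eqref{eq:queue}.
Hoeffding's inequality applies to them in both places.
The $n$-th term of $M_3$ is now at most $2\Sm n$, so we replace $2\Sm x$ by $3\Sm x$ in $L[m]$.

We obtain $\Qb\le Cx$ and an average shortfall of at most $C\exp(-\kappa\Lambda(x))$, with constants that do not depend on $v$.
For $x=\Lambda^{-1}(K\log(1/V))$, with $K$ large and $V$ small, the average shortfall is at most $v(\Sm-\rho\lambda)$.
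So the service rate, and hence the throughput, is at least $\rho\lambda$.\qeda

\end{document}
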